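\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\proofbegin}{\paragraph{Proof.}}
\newcommand{\proofend}{\hfill$\blacksquare$\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Adding or Removing a Batch of Observations:\\ the Exact Range of the $k/n$ Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\section{Introduction}

A statistician who holds $n$ independent observations and is offered $k$ more has to decide whether the two groups can be pooled. One way to decide is to look at how far the new batch moves the sample mean, and to compare this with the displacement caused by deleting $k$ of the old observations. The comparison is meaningful if the two displacements have nearly the same law when all the data share one distribution. It is therefore useful to know how their distribution functions, $F_+$ and $F_-$, differ.

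\citet{MB2009} introduced this approach in order to check whether a newly sequenced gene is consistent with those already in an alignment. Their main result is that, after normalization,
\[
F_+-F_-=\frac kn\,x\phi(x)+o\Big(\frac kn\Big)
\]
uniformly in $x$, where $\phi$ is the standard normal density. They obtain it for $k\sim n^\alpha$ in two situations. Under Cram\'er's condition and with $m+2$ moments, $m\ge1$, they need $\alpha>2/(m+2)$. For discrete non-lattice observations with three moments, they need $\alpha>2/3$. Lattice observations are excluded, and so are batches smaller than every power of $n$, except in the gaussian case.

Their method is to approximate $F_+$ and $F_-$ separately by Edgeworth series, and much more is now known about such series when Cram\'er's condition fails. Laws whose characteristic function satisfies $1-|f(t)|\ge c|t|^{-\ell}$ for large $t$ were studied by \citet{Breuillard2005} and \citet{AP2017}. For $\ell\ge2$ and with four moments, \citet{Bobkov2018} proved that this property is equivalent, up to logarithmic factors, to an Edgeworth error $\bigO(k^{-1/2-1/\ell})$ for a sum of $k$ terms. \citet{DF2023} showed that the error is typically of order $k^{-(N-1)/2}$ for a law with $N$ atoms. These two errors are negligible against $k/n$ when $\alpha>2\ell/(3\ell+2)$ and $\alpha>2/(N+1)$, respectively. It is also known that an independent summand can regularize a discrete sum. \citet{DH2013} studied this effect for sums of lattice sample means with comparable sample sizes, and \citet{BM2019} proved local limit theorems for sums perturbed by a fixed continuous noise. As far as we know, the range of validity of the expansion of $F_+-F_-$ has not been determined.

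We determine it here, assuming only a finite variance. The expansion holds if and only if the sum of the batch, blurred by a gaussian noise of size $k/\sqrt n$, satisfies a weighted local limit theorem. This criterion has explicit consequences.
\begin{itemize}
\item Every law has a critical exponent $\alpha^*=\ell/(2\ell+2)\le1/2$, where $\ell\in[0,\infty]$ is the optimal exponent in the above bound on $f$. The expansion is true for $\alpha>\alpha^*$ and false for $\alpha<\alpha^*$.
\item Under Cram\'er's condition a batch of size $C\log n$ is enough, and we find the best constant $C$.
\item For lattice laws the expansion holds exactly when $k/\sqrt n\to\infty$.
\item For laws with $N$ atoms it is equivalent to an elementary arithmetic condition, and $\alpha^*=1/N$ for almost every position of the atoms.
\end{itemize}
With a third moment we also reduce the remainder to $\bigO(\sqrt k/n+k^3/n^3)$ for all $\alpha>\alpha^*$. The gain comes from comparing $F_+$ with $F_-$ directly, so that neither has to be within $o(k/n)$ of an Edgeworth series.

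Section~\ref{Sec:Def} sets up the notation and explains where the criterion comes from. The theorems are stated in Section~\ref{Sec:Main}. Section~\ref{Sec:Test} applies them to the calibration of the test and discusses their scope. All proofs are in Section~\ref{Sec:Proofs}.

\section{Definitions and Notations}
\label{Sec:Def}

\subsection{The Two Perturbations}

Throughout, $X,X_1,X_2,\dots$ are i.i.d. with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and $Y_n=n^{-1}\sum_{i\le n}X_i$. The batch size $k=k_n$ is a sequence of positive integers with $k/n\to0$, and limits are taken as $n\to\infty$. We denote by $F_+$ and $F_-$ the distribution functions of
\[
\Delta_{n,+k}=Y_{n+k}-Y_n\qquad\text{and}\qquad\Delta_{n,-k}=Y_n-Y_{n-k}.
\]
This sign of $\Delta_{n,-k}$ is the one that \citet{MB2009} use in their Eq.~(4), in their proofs and in their resampling algorithm. Their initial definition has the opposite sign, with which the skewness terms of $F_+$ and $F_-$ would add up instead of cancelling.

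We write
\[
\eps=\frac kn,\qquad s=\sqrt\eps,\qquad h=\frac k{\sqrt n}=s\sqrt k,\qquad G_\pm(x)=F_\pm\Big(\frac{\sqrt k\,\sigma x}n\Big).
\]
The expansion under study is
\begin{equation}
\sup_{x\in\R}\big|G_+(x)-G_-(x)-\eps\,x\phi(x)\big|=o(\eps).\tag{E}\label{E}
\end{equation}
The functions $G_\pm$ do not change when $X$ is replaced by $(X-\mu)/\sigma$, so we take $\mu=0$ and $\sigma=1$ from now on. Let
\[
W=\frac1{\sqrt k}\sum_{j=1}^kX_{n+j},\qquad Z=-\sqrt n\,Y_n,\qquad\tilde Z=-\sqrt n\,Y_{n-k},
\]
and put $V=W+sZ$ and $\tilde V=W+s\tilde Z$. Then $n\Delta_{n,+k}/\sqrt k=V/(1+\eps)$, while $n\Delta_{n,-k}/\sqrt k$ has the law of $\tilde V$. Hence
\begin{equation}
\label{Eq:Rep}
G_+(x)=P\big(V\le(1+\eps)x\big),\qquad G_-(x)=P(\tilde V\le x).
\end{equation}

\subsection{Smoothed Density and Characteristic Function}

Eq.~\eqref{Eq:Rep} suggests that $G_+(x)-G_-(x)$ is mostly the mass that $V$ puts between $x$ and $(1+\eps)x$. Since $Z$ is nearly gaussian, this should be close to $\eps xp_n(x)$, where
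\[
p_n(x)=\frac1s\,E\Big[\phi\Big(\frac{x-W}s\Big)\Big]
\]
is the density of $W$ plus an independent $\mathcal N(0,\eps)$ variable. This leads to the local limit condition
\begin{equation}
\sup_{x\in\R}|x|\,|p_n(x)-\phi(x)|\longrightarrow0.\tag{LL}\label{LL}
\end{equation}
On the scale of the unnormalized batch sum, the noise has standard deviation $h$. It damps the frequencies beyond $1/h$, so what should matter is the size of $f(t)=E[e^{itX}]$ up to that frequency. We use two conditions of this kind. The first is
\begin{equation}
\sup_{a\le t\le M/h}|f(t)|^k\longrightarrow0\qquad\text{for all }a,M>0,\tag{Nec}\label{Nec}
\end{equation}
where a supremum over an empty set is $0$. The second is that, for some $\tau\in(0,1)$,
\begin{equation}
\sqrt k\int_a^\infty|f(t)|^{\tau k}e^{-h^2t^2/4}\,dt\longrightarrow0\qquad\text{for all }a>0.\tag{Suf}\label{Suf}
\end{equation}
Finally, we define
\[
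\rho=\limsup_{t\to\infty}|f(t)|,\qquad
\ell=\limsup_{t\to\infty}\frac{-\log(1-|f(t)|)}{\log t}\in[0,\infty],\qquad
\alpha^*=\frac\ell{2\ell+2},
\]
with $\alpha^*=1/2$ if $\ell=\infty$. Cram\'er's condition is $\rho<1$, and it implies $\ell=0$. The law of $X$ is lattice if and only if $|f(t)|=1$ for some $t>0$, and then $\ell=\infty$.

\section{Validity of the Expansion}
\label{Sec:Main}

\subsection{A Necessary and Sufficient Condition}

Our main theorem covers every law with finite variance and every sequence $k=o(n)$.

\begin{theorem}
\label{Theo:Main}
The expansion \eqref{E} holds if and only if \eqref{LL} holds. Moreover:
\begin{enumerate}[(i)]
\item if $k\to\infty$, then \eqref{Suf} implies \eqref{E}, and \eqref{E} implies \eqref{Nec};
\item if $k$ does not tend to infinity, then \eqref{E} holds if and only if $X$ is gaussian.
\end{enumerate}
\end{theorem}

For batches of polynomial size, the two conditions in (i) give the same threshold.

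\begin{theorem}
\label{Theo:Exponent}
Let $k\sim n^\alpha$ with $0<\alpha<1$. Then \eqref{E} holds if $\alpha>\alpha^*$ and fails if $\alpha<\alpha^*$.
\end{theorem}

At $\alpha=\alpha^*$ both behaviours occur, as Theorem~\ref{Theo:General} and the remark after it show.

\subsection{With Cram\'er's Condition}

If $\rho<1$, Theorem~\ref{Theo:Exponent} gives every $\alpha\in(0,1)$ with two moments. Theorem~3.1 of \citet{MB2009} needs moments of all orders to reach that range. The batch can in fact be much smaller.

\begin{theorem}
\label{Theo:Cramer}
Suppose that $\rho<1$.
\begin{enumerate}[(i)]
\item The expansion \eqref{E} holds if
\[
\liminf\frac k{\log n}>\frac1{2\log(1/\rho)},
\]
where the right-hand side is $0$ when $\rho=0$.
\item This constant is the best possible for each $\rho\in(0,1)$. If the law of $X$ consists of an atom of mass $\rho$ away from the mean and an absolutely continuous part, then \eqref{E} implies $\sqrt n\,\rho^k\to0$.
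\item If some power of $|f|$ is integrable, for instance if $X$ has a bounded density, then \eqref{E} holds whenever $k\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Without Cram\'er's Condition}

\begin{theorem}
\label{Theo:General}
\begin{enumerate}[(i)]
\item If $X$ is lattice, then \eqref{E} holds if and only if $k/\sqrt n\to\infty$.
\item If $X$ is not lattice, then \eqref{E} holds whenever $\liminf k/\sqrt n>0$.
\end{enumerate}
\end{theorem}

Thus the exponent $2/3$ in Theorem~3.2 of \citet{MB2009} becomes $1/2$, and both the third moment and the non-lattice assumption can be dropped. The exponent $1/2$ cannot be lowered even among discrete non-lattice laws. Indeed, a law with atoms $0$, $1$ and a Liouville number has $\ell=\infty$, by Eq.~\eqref{Eq:Dfinite} below.

\subsection{About Finitely Supported Distributions}

Suppose that $X$ takes exactly $N\ge2$ values $x_1,\dots,x_N$, and put
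\[
\beta=\Big(\frac{x_j-x_1}{x_2-x_1}\Big)_{3\le j\le N}\in\R^{N-2}.
\]
We write $\|y\|$ for the distance, in the maximum norm, from $y$ to the nearest integer point. When $N=2$, $\|q\beta\|$ is read as $0$.

\begin{theorem}
\label{Theo:Finite}
For such a law, \eqref{E} holds if and only if
\[
R_n:=\min_{q\in\{1,2,\dots\}}\max\Big(\frac{qk}{\sqrt n},\ \sqrt k\,\|q\beta\|\Big)\longrightarrow\infty.
\]
In particular, $k/n^{1/N}\to\infty$ is always necessary. For $N\ge3$ it is also sufficient if $\beta$ is badly approximable, that is, if $\inf_{q\ge1}q\|q\beta\|^{N-2}>0$. For Lebesgue-almost every $\beta$, it is sufficient that $k\ge n^{1/N}(\log n)^b$ for some $b>2/N$, so that $\alpha^*=1/N$.
\end{theorem}

In the DNA example of \citet{MB2009}, the observation is a log-likelihood. It equals $\log\theta_j$ with probability $\theta_j$, where $j$ runs over the $N=4^r$ possible columns of an alignment of $r$ species. The map $\theta\mapsto(\log(\theta_j/\theta_1))_{j\ge2}$ is a diffeomorphism from the open simplex onto $\R^{N-1}$. By Fubini's theorem, a null set of $\beta$ therefore corresponds to a null set of $\theta$. For almost every $\theta$ in the simplex, the critical exponent is thus $4^{-r}$, to be compared with the earlier requirement $\alpha>2/3$.

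\subsection{The Next Term}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}
\label{Theo:Remainder}
Suppose that $E|X|^3<\infty$ and let $\kappa=E[X^3]$. If $k\sim n^\alpha$ with $\alpha^*<\alpha<1$, then, uniformly in $x$,
\[
G_+(x)-G_-(x)=\frac kn\,x\phi(x)+\bigO\Big(\frac{\sqrt k}n+\frac{k^3}{n^3}\Big).
\]
If in addition $X$ is not lattice, then, uniformly in $x$,
\[
G_+(x)-G_-(x)=\Phi(x\sqrt{1+\eps})-\Phi(x\sqrt{1-\eps})+\frac{\kappa\sqrt k}{6n}(x^4-3x^2)\phi(x)+o\Big(\frac{\sqrt k}n\Big).
\]
\end{theorem}

\section{Application to Test}
\label{Sec:Test}

\subsection{Calibration under the Null Hypothesis}

Consider the test that rejects consistency when $\Delta_{n,+k}>c_n$. Suppose that $c_n$ is chosen from $F_-$, with nominal level $1-F_-(c_n)\to1-\Phi(z)$ for some $z\in\R$. Whenever \eqref{E} holds, $G_-$ converges to $\Phi$ and the true level is
\[
1-F_+(c_n)=1-F_-(c_n)-\frac kn\,z\phi(z)+o\Big(\frac kn\Big).
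\]
Section~\ref{Sec:Main} says when this additive correction is uniformly valid. For lattice data it is not valid if $k=\bigO(\sqrt n)$. A more robust correction is to multiply the threshold by $n/(n+k)$.

\begin{proposition}
\label{Prop:Test}
There is a constant $C$, depending only on the law of $X$, such that for all integers $1\le k\le n/2$,
\[
\sup_{c\in\R}\Big|F_+\Big(\frac n{n+k}\,c\Big)-F_-(c)\Big|\le C\Big\{\Big(\frac kn\Big)^{3/2}+\frac1{\sqrt{nk}}\Big\}.
\]
\end{proposition}

With the rescaled threshold, the error in the level is therefore $o(k/n)$ for every law with finite variance as soon as $k/n^{1/3}\to\infty$. This correction does not involve $\sigma$.

\subsection{Discussion of the Results}

\paragraph{About lattice laws:} Section~4.3 of \citet{MB2009} argues that, for observations equal to $\pm1$, the function $F_+$ has jumps of order $k^{-1/2}$. This would contradict Theorem~\ref{Theo:General} when $1/2<\alpha\le2/3$. Atoms of that size do occur in $W$. However, $V$ also contains the independent term $sZ$, so its atoms are no larger than those of $Y_n$, which are $\bigO(n^{-1/2})$.

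\paragraph{About the remainder term:} In the second formula of Theorem~\ref{Theo:Remainder}, the gaussian difference is odd in $x$ and the skewness term is even. They cannot cancel, so the term $\sqrt k/n$ in the first formula is needed for every non-lattice law with $\kappa\ne0$. The term $k^3/n^3$ is already present for gaussian data.

\paragraph{About resampling:} Like the theorems they improve, our results compare the unconditional laws $F_+$ and $F_-$. In practice $F_-$ is estimated by deleting random subsets from one sample. This causes a further error, which we do not study.

\section{Proofs}
\label{Sec:Proofs}

We assume $\eps\le1/2$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, $k$ or the running variables. Since $f$ is twice continuously differentiable with $f'(0)=0$ and $f''(0)=-1$, we can fix $\delta\in(0,1]$ such that $\Lambda=\log f$ is defined on $[-2\delta,2\delta]$ and
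\begin{equation}
\label{Eq:Local}
|f(t)|\le e^{-t^2/4},\qquad|\Lambda'(t)|\le2|t|,\qquad|\Lambda(t)|\le t^2\qquad(|t|\le2\delta).
\end{equation}
When $k\to\infty$, each of $W$, $Z$ and $V$ converges in law to $\mathcal N(0,1)$, and its second moment tends to $1$. Their squares are therefore uniformly integrable, and their characteristic functions converge pointwise together with their first two derivatives. We also use the gaussian case of the expansion \citep[Proposition~4.1]{MB2009}: uniformly in $x$,
\begin{equation}
\label{Eq:Gauss}
\Phi(x\sqrt{1+\eps})-\Phi(x\sqrt{1-\eps})=\eps x\phi(x)+\bigO(\eps^3).
\end{equation}

\subsection{Previous Results}

The next two lemmas are versions of the classical smoothing and concentration estimates of \citet{Esseen1945,Esseen1966}. We include short proofs of the forms we need. Let $\xi$ be independent of all other variables, with density proportional to $(\sin(x/4)/x)^4$. It has finite variance, so its characteristic function $\omega$ is of class $C^2$. Moreover $\omega$ vanishes outside $[-1,1]$.

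\begin{lemma}
\label{Lem:Smooth}
Let $U$ and $\tilde U$ be integrable random variables with characteristic functions $g$ and $\tilde g$, and let $T>0$. With an absolute constant $C_0$, for all $x$,
\begin{equation}
\label{Eq:Smooth1}
|P(U\le x)-P(U+\xi/T\le x)|\le\frac{C_0}T\int_{-T}^T|g|
\end{equation}
and
\begin{equation}
\label{Eq:Smooth2}
\Big|P(U\le x)-P(\tilde U\le x)-\frac1{2\pi}\int e^{-itx}\,\frac{g(t)-\tilde g(t)}{-it}\,\omega\Big(\frac tT\Big)dt\Big|\le\frac{C_0}T\int_{-T}^T(|g|+|\tilde g|).
\end{equation}
\end{lemma}

\proofbegin The variable $U+\xi/T$ has a density bounded by $A=(2\pi)^{-1}\int_{-T}^T|g|$. Choose $b$ with $P(|\xi|\le b)\ge1/2$. For $y\ge0$,
\[
P(|U-x|\le y/T)\le2P\big(|U+\xi/T-x|\le(y+b)/T\big)\le4A(y+b)/T.
\]
Conditioning on $\xi$, we see that the left-hand side of \eqref{Eq:Smooth1} is at most $4A(E|\xi|+b)/T$. Eq.~\eqref{Eq:Smooth2} follows by applying the inversion formula to $U+\xi/T$ and $\tilde U+\xi/T$. \proofend

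\begin{lemma}
\label{Lem:CF}
Let $D(t)=(1-|f(t)|^2)^{1/2}$. Then $|f|\le e^{-D^2/2}$ and $|f'(t)|\le D(t)\le|t|$. For every interval $I$ of length $\delta$ and every real $m>0$, we have $\int_I|f|^m\le C/\sqrt m$.
\end{lemma}

\proofbegin The first bound is $1-y\le e^{-y}$. Since $f'(t)=iE[X(e^{itX}-f(t))]$, the Cauchy--Schwarz inequality gives $|f'|\le D$. Next,
\begin{equation}
\label{Eq:D}
D(t)^2=2E\big[\sin^2\big(t(X_1-X_2)/2\big)\big].
\end{equation}
This gives $D(t)\le|t|$ and, by the triangle inequality in $L^2$, $D(t-u)\le D(t)+D(u)$. By \eqref{Eq:Local}, $D(u)\ge|u|/2$ for $|u|\le\delta$. If $t_0$ minimizes $D$ on the closure of $I$, then $|t-t_0|/2\le D(t-t_0)\le2D(t)$ on $I$. Hence $|f(t)|^m\le e^{-m(t-t_0)^2/32}$ on $I$. \proofend

\subsection{New Results}

The characteristic functions of $Z$ and $\tilde Z$ are
\[
\gamma(t)=f\Big(\frac{-t}{\sqrt n}\Big)^n,\qquad\tilde\gamma(t)=f\Big(\frac{-t\sqrt n}{n-k}\Big)^{n-k}.
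\]
We compare them by differentiating with respect to the sample size, which requires no moment beyond the second.

\begin{lemma}
\label{Lem:Gamma}
For $|t|\le\delta\sqrt n$, we have $|\gamma(t)|,|\tilde\gamma(t)|\le e^{-t^2/4}$ and $|\gamma(t)-\tilde\gamma(t)|\le12\eps t^2e^{-t^2/4}$.
\end{lemma}

\proofbegin For real $m\in[n-k,n]$ put $u=-t\sqrt n/m$, so that $|u|\le2\delta$. The function $m\mapsto e^{m\Lambda(u)}$ equals $\tilde\gamma(t)$ at $m=n-k$ and $\gamma(t)$ at $m=n$. By \eqref{Eq:Local}, its modulus is at most $e^{-mu^2/4}\le e^{-t^2/4}$. Its logarithmic derivative is $\Lambda(u)-u\Lambda'(u)$, of modulus at most $3u^2\le12t^2/n$. Integrating over $m$ gives the result. \proofend

The next lemma is a weak form of the expansion that is valid without any condition.

\begin{lemma}
\label{Lem:Weak}
For every compactly supported function $\psi:\R\to\mathbb C$ of class $C^1$,
\[
\Big|\frac1\eps\int(G_+-G_-)\psi-E[V\psi(V)]\Big|\le C\eps\big(\|\psi\|_\infty+\|\psi'\|_\infty\big).
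\]
\end{lemma}

\proofbegin Let $\Psi$ be a primitive of $\psi$. By \eqref{Eq:Rep} and Fubini's theorem,
\[
\int(G_+-G_-)\psi=E\big[\Psi(\tilde V)-\Psi(V)\big]+E\Big[\Psi(V)-\Psi\Big(\frac V{1+\eps}\Big)\Big].
\]
By exchangeability, $E[Y_{n-k}\mid Y_n,W]=Y_n$. Thus $E[\tilde V-V\mid V]=0$ and
\[
E(\tilde V-V)^2=k\Big(\frac1{n-k}-\frac1n\Big)\le2\eps^2.
\]
By Taylor's formula, the first expectation is at most $\eps^2\|\psi'\|_\infty$ in modulus. Since $E[V^2]=1+\eps$, the second is $\frac\eps{1+\eps}E[V\psi(V)]+\bigO(\eps^2\|\psi'\|_\infty)$, and $|E[V\psi(V)]|\le2\|\psi\|_\infty$. \proofend

\begin{lemma}
\label{Lem:Nec}
If $k\to\infty$, then each of \eqref{E} and \eqref{LL} implies \eqref{Nec}.
\end{lemma}

\proofbegin Suppose that $a\le t_n\le M/h$ along a subsequence, and put $\lambda=t_n\sqrt k$. Then $\lambda\to\infty$ and $s\lambda\le M$. We have to show that $E[e^{i\lambda W}]=f(t_n)^k$ tends to $0$.

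Under \eqref{LL}, $p_n\to\phi$ pointwise outside $0$, hence in $L^1$ by Scheff\'e's lemma. Therefore $E[e^{i\lambda W}]e^{-s^2\lambda^2/2}-e^{-\lambda^2/2}\to0$. The claim follows because $s\lambda\le M$.

Now assume \eqref{E}. Let $\chi:\R\to[0,1]$ be of class $C^1$ with compact support in $\R\setminus\{0\}$, and take $\psi(x)=e^{i\lambda x}\chi(x)/x$. The norms $\|\psi\|_1$ and $\|\psi\|_\infty$ do not depend on $n$, and $\eps\|\psi'\|_\infty=\bigO(\eps\lambda)=\bigO(s)$. Lemma~\ref{Lem:Weak}, \eqref{E} and the Riemann--Lebesgue lemma give
\[
E[e^{i\lambda V}\chi(V)]=\int e^{i\lambda x}\chi(x)\phi(x)\,dx+o(1)=o(1).
\]
Hence $\limsup|E[e^{i\lambda V}]|\le\lim E[1-\chi(V)]=\int(1-\chi)\phi$, which can be made arbitrarily small. Thus $E[e^{i\lambda W}]\gamma(s\lambda)=E[e^{i\lambda V}]\to0$. Since $\gamma(t)\to e^{-t^2/2}$ uniformly on $[0,M]$, the factor $\gamma(s\lambda)$ stays away from $0$. \proofend

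Condition \eqref{Nec} concerns the new batch. It turns out to control exactly the frequencies needed to describe the law of the old sample mean with precision $o(\eps)$.

\begin{lemma}
\label{Lem:Noise}
Suppose that $k\to\infty$ and that \eqref{Nec} holds. Then:
\begin{enumerate}[(i)]
\item $\sup_x|P(V\le x)-P(\tilde V\le x)|=o(\eps)$;
\item there are probability densities $r_n$ such that
\[
\sup_u\Big|P(Z\le u)-\int_{-\infty}^ur_n\Big|=o(\eps),\qquad\sup_u(1+u^2)|r_n(u)-\phi(u)|\to0.
\]
\end{enumerate}
\end{lemma}

\proofbegin Fix $M\ge1$ and let $T=M/\eps$. The bounds $|f'(u)|\le|u|$ and $|f''|\le1$ give
\begin{equation}
\label{Eq:Deriv}
|\gamma^{(j)}(t)|\le(1+t^2)\,|f(t/\sqrt n)|^{n-2}\qquad(j=0,1,2).
\end{equation}
Let $H=\{t:\delta\sqrt n\le|t|\le T\}$, which may be empty. For $t\in H$, both $|t|/\sqrt n$ and $|t|\sqrt n/(n-k)$ lie in $[\delta,2M/h]$. For large $n$, \eqref{Nec} gives $|f|^k\le e^{-1}$ on that interval, and hence $|f|^{n/2}\le e^{-1/(2\eps)}$. Therefore
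\begin{equation}
\label{Eq:High}
\int_H\big(|\gamma|+|\gamma'|+|\gamma''|+|\tilde\gamma|\big)=\bigO\big(T^3e^{-1/(2\eps)}\big)=o(\eps).
\end{equation}
Together with Lemma~\ref{Lem:Gamma}, this shows that $\int_{-T}^T(|\gamma|+|\tilde\gamma|)\le8$ for large $n$.

(i) The characteristic functions of $V/s$ and $\tilde V/s$ are $f(t/h)^k\gamma(t)$ and $f(t/h)^k\tilde\gamma(t)$. By \eqref{Eq:Smooth2}, \eqref{Eq:High} and Lemma~\ref{Lem:Gamma},
\[
\frac1\eps\sup_x|P(V\le x)-P(\tilde V\le x)|\le\frac{8C_0}M+o(1)+2\int|f(t/h)|^k\,|t|e^{-t^2/4}\,dt.
\]
For fixed $t\ne0$, \eqref{Eq:Local} and \eqref{Nec} give
\[
|f(t/h)|^k\le\max\Big(e^{-t^2/(4\eps)},\ \sup_{\delta\le u\le|t|/h}|f(u)|^k\Big)\to0.
\]
The integral tends to $0$ by dominated convergence. As $M$ is arbitrary, (i) follows.

(ii) Let $r_{n,M}$ be the density of $Z+\xi/T$. By \eqref{Eq:Smooth1}, for large $n$ its distribution function is within $8C_0\eps/M$ of that of $Z$. Its Fourier transform $\gamma(t)\omega(t/T)$ is compactly supported and of class $C^2$. This transform and its second derivative converge pointwise to $e^{-t^2/2}$ and $(e^{-t^2/2})''$. The convergence also holds in $L^1$. Indeed, on $|t|\le\delta\sqrt n$ both functions are dominated by $C(1+t^2)e^{-t^2/8}$, by \eqref{Eq:Deriv}, and the rest of the support is covered by \eqref{Eq:High}. Fourier inversion gives $\sup_u(1+u^2)|r_{n,M}(u)-\phi(u)|\to0$ for each $M$. We take $r_n=r_{n,M_n}$ with $M_n\to\infty$ slowly enough. \proofend

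We can now prove the central estimate. Put $B_n=\sup_x|x|p_n(x)$. It is finite for each $n$, as one sees from $|x|\le|x-W|+|W|$, but we do not assume that it is bounded in $n$.

\begin{proposition}
\label{Prop:Key}
If $k\to\infty$ and \eqref{Nec} holds, then
\[
\sup_x\Big|\frac{G_+(x)-G_-(x)}\eps-xp_n(x)\Big|=o(1+B_n).
\]
\end{proposition}

\proofbegin By \eqref{Eq:Rep} and Lemma~\ref{Lem:Noise}(i), we may replace $G_+(x)-G_-(x)$ by
\[
A(x)=P\big(V\le(1+\eps)x\big)-P(V\le x).
\]
Fix $\eta\in(0,1]$. All the $o(\cdot)$ terms below are uniform in $x$.

\emph{The range $|x|\ge\eta/s$.} Uniform integrability of $V^2$ gives $|A(x)|\le P(|V|\ge\eta/s)=o(\eps)$. Splitting according to whether $|W|\ge|x|/2$, we also get
\begin{align*}
|x|p_n(x)&\le\frac{|x|}sP\Big(|W|\ge\frac{|x|}2\Big)+\frac{|x|}s\,\phi\Big(\frac{|x|}{2s}\Big)\\
&\le\frac4\eta E\big[W^2\mathbf 1_{\{|W|\ge\eta/(2s)\}}\big]+\sup_{y\ge\eta/\eps}y\phi(y/2)=o(1).
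\end{align*}

\emph{The range $|x|<\eta/s$.} Put $U=(x-W)/s$. Conditioning on $W$ and using Lemma~\ref{Lem:Noise}(ii), we find
\[
A(x)=E\int_U^{U+sx}r_n(v)\,dv+o(\eps),\qquad\text{whereas}\qquad\eps xp_n(x)=sx\,E[\phi(U)].
\]
If $|v-u|\le\eta$, then
\[
|r_n(v)-\phi(u)|\le|r_n(v)-\phi(v)|+|\phi(v)-\phi(u)|\le\frac{C\eta+o(1)}{1+u^2}
\]
with an absolute constant $C$. Since $|sx|<\eta$, it follows that
\begin{equation}
\label{Eq:J}
\Big|\frac{A(x)}\eps-xp_n(x)\Big|\le(C\eta+o(1))J(x)+o(1),\qquad J(x)=\frac{|x|}s\,E\Big[\frac1{1+U^2}\Big].
\end{equation}

We claim that $J(x)\le1+CB_n$. On the event $|W|<|x|/2$ we have $|U|\ge y/2$, where $y=|x|/s$. This event contributes at most $y/(1+y^2/4)\le1$ to $J(x)$. The other values of $W$ are covered by the sets
\[
I_j=\{w:\ |w|\ge|x|/2,\ j\le(x-w)/s<j+1\},\qquad j\in\Z.
\]
If $I_j$ is not empty, pick $w_j\in I_j$. The diameter of $I_j$ is at most $s$, so $p_n(w_j)\ge\phi(1)P(W\in I_j)/s$. Hence
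\[
\frac{|x|}sP(W\in I_j)\le\frac{2|w_j|p_n(w_j)}{\phi(1)}\le\frac{2B_n}{\phi(1)}.
\]
On the event $W\in I_j$ we have $(1+U^2)^{-1}\le C(1+j^2)^{-1}$. Summing over $j$ proves the claim.

By \eqref{Eq:J} and the first range, the supremum in the statement is at most $(C\eta+o(1))(1+B_n)$. Since $\eta$ is arbitrary, the proof is complete. \proofend

The last lemma translates the inequality $\alpha>\alpha^*$ into a bound on $f$.

\begin{lemma}
\label{Lem:Decay}
Let $k\sim n^\alpha$ with $\alpha^*<\alpha<1$, and let $a>0$. There is $c>0$ such that, for large $n$,
\[
\sup_{t\ge a}|f(t)|^ke^{-h^2t^2}\le e^{-n^c}.
\]
\end{lemma}

\proofbegin We have $h\sim n^{\alpha-1/2}$, which settles the case $\alpha>1/2$. If $\alpha\le1/2$, then $\ell<\infty$ and $X$ is not lattice. The inequality $\alpha>\alpha^*$ then reads $\alpha>\ell(1/2-\alpha)$. Choose $\ell'>\ell$ and $b>1/2-\alpha$ with $\ell'b<\alpha$. By the definition of $\ell$ and by continuity, $1-|f(t)|\ge c't^{-\ell'}$ for all $t\ge a$, with $c'>0$. For $a\le t\le n^b$ this gives $|f(t)|^k\le\exp(-c'kn^{-\ell'b})$. For $t\ge n^b$ we have $ht\ge hn^b$. Both $kn^{-\ell'b}$ and $hn^b$ grow like positive powers of $n$. \proofend

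\subsection{Proof of Theorem~\ref{Theo:Main}}

\emph{Equivalence when $k\to\infty$.} By Lemma~\ref{Lem:Nec}, either of \eqref{E} and \eqref{LL} implies \eqref{Nec}, so Proposition~\ref{Prop:Key} applies. Under \eqref{LL}, $B_n$ is bounded and the proposition gives \eqref{E}. Under \eqref{E}, the proposition gives $B_n\le\bigO(1)+o(1+B_n)$. So $B_n$ is again bounded, and the proposition gives \eqref{LL}.

\emph{Proof of (i).} It remains to show that \eqref{Suf} implies \eqref{LL}. This is the usual Fourier proof of a local limit theorem; compare \citet{Stone1965} and \citet{BM2019}. The Fourier transform of $p_n$ is $g(\lambda)=f(\lambda/\sqrt k)^ke^{-\eps\lambda^2/2}$, and
\begin{equation}
\label{Eq:Inv}
\sup_x|x|\,|p_n(x)-\phi(x)|\le\frac1{2\pi}\int\big|g'(\lambda)+\lambda e^{-\lambda^2/2}\big|\,d\lambda.
\end{equation}
The integrand tends to $0$ pointwise. Put $t=\lambda/\sqrt k$, so that $\eps\lambda^2=h^2t^2$. For large $k$, Lemma~\ref{Lem:CF} gives
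\[
\sqrt k\,|f'|\,|f|^{k-1}\le\sqrt k\,D\,e^{-(1-\tau)kD^2/4}\,|f|^{\tau k}\le C|f|^{\tau k}.
\]
Also $\eps|\lambda|e^{-\eps\lambda^2/4}\le C$. Hence $|g'(\lambda)|\le C|f(t)|^{\tau k}e^{-h^2t^2/4}$. On $|\lambda|\le\delta\sqrt k$ this is at most $Ce^{-\tau\lambda^2/4}$, and dominated convergence applies. Its integral over $|\lambda|>\delta\sqrt k$ tends to $0$ by \eqref{Suf}. So the right-hand side of \eqref{Eq:Inv} tends to $0$.

\emph{The case where $k$ does not tend to infinity.} If $X$ is gaussian, then \eqref{E} follows from \eqref{Eq:Gauss}, and \eqref{LL} holds because $p_n$ is the $\mathcal N(0,1+\eps)$ density. Conversely, take a subsequence on which $k$ is constant. Along it the law of $W$ is fixed, and both the law of $V$ and the measure $p_n(x)dx$ converge weakly to it. Either \eqref{LL}, or \eqref{E} combined with Lemma~\ref{Lem:Weak}, then gives
\[
E[W\psi(W)]=\int x\psi(x)\phi(x)\,dx
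\]
for all compactly supported $\psi$ of class $C^1$. So the law of $W$ agrees with $\mathcal N(0,1)$ outside $0$, and therefore everywhere. Thus $f(t)^k=e^{-kt^2/2}$, and $f(t)=e^{-t^2/2}$ by continuity. In this case each of \eqref{E} and \eqref{LL} is therefore equivalent to $X$ being gaussian. \proofend

\subsection{Proof of Theorem~\ref{Theo:Exponent}}

Let $\alpha>\alpha^*$. We have
\[
|f(t)|^{k/2}e^{-h^2t^2/4}\le\big(|f(t)|^ke^{-h^2t^2}\big)^{1/8}e^{-h^2t^2/8}.
\]
By Lemma~\ref{Lem:Decay}, the expression in \eqref{Suf} with $\tau=1/2$ is $\bigO(\sqrt k\,h^{-1}e^{-n^c/8})=o(1)$. So \eqref{E} holds.

Let $\alpha<\alpha^*$. Then $\alpha<1/2$, and there is a finite $\ell'<\ell$ with $\alpha<\ell'(1/2-\alpha)$. Choose $t_j\to\infty$ with $1-|f(t_j)|\le t_j^{-\ell'}$, and put $n_j=\lceil t_j^{1/(1/2-\alpha)}\rceil$. Along $n=n_j$ we have $ht_j\to1$ and
\[
k(1-|f(t_j)|)=\bigO\big(n^{\alpha-\ell'(1/2-\alpha)}\big)\to0.
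\]
Thus $|f(t_j)|^k\to1$. Condition \eqref{Nec} fails, and so does \eqref{E}. \proofend

\subsection{Proof of Theorem~\ref{Theo:Cramer}}

Since $\rho<1$, we have $\rho_a:=\sup_{t\ge a}|f(t)|<1$ for every $a>0$.

(i) Choose $\rho'\in(\rho,1)$ and $\tau\in(0,1)$ such that $(\rho')^{\tau k}\le n^{-1/2}$ for large $n$. Choose $t_0\ge a$ such that $|f|\le\rho'$ on $[t_0,\infty)$. The expression in \eqref{Suf} is at most
\[
\sqrt k\,t_0\,\rho_a^{\tau k}+\sqrt{\frac kn}\,\frac{\sqrt\pi}h=\sqrt k\,t_0\,\rho_a^{\tau k}+\sqrt{\frac\pi k}\longrightarrow0.
\]

(ii) By the Riemann--Lebesgue lemma, $\limsup|f|$ is indeed the mass of the atom. Let $x_0\ne0$ be its position. By Theorem~\ref{Theo:Main}, \eqref{E} implies $k\to\infty$ and \eqref{LL}. At $x=x_0\sqrt k$ we have $x\phi(x)\to0$ and $P(W=x)\ge\rho^k$. Hence $|x_0|\phi(0)\sqrt n\,\rho^k\le|x|p_n(x)\to0$.

(iii) If $|f|^r$ is integrable and $k\ge2r$, the expression in \eqref{Suf} with $\tau=1/2$ is at most $\sqrt k\,\rho_a^{k/2-r}\int|f|^r$, which tends to $0$. For a bounded density, Plancherel's theorem allows $r=2$. \proofend

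\subsection{Proof of Theorem~\ref{Theo:General}}

Let $m_j$ be the maximum of $|f|$ on $[a+j\delta,a+(j+1)\delta]$. By Lemma~\ref{Lem:CF} with $m=k/4$,
\[
\sqrt k\int_a^\infty|f(t)|^{k/2}e^{-h^2t^2/4}\,dt\le C\sum_{j\ge0}m_j^{k/4}e^{-h^2(a+j\delta)^2/4}.
\]
Suppose that $\liminf h>0$. Then $k\to\infty$, and for large $n$ the series is dominated by a fixed convergent one. Each term tends to $0$ if $h\to\infty$. The same is true if $X$ is not lattice, since then $m_j<1$. In both cases \eqref{Suf} holds, and so does \eqref{E}.

Conversely, let $X$ be lattice, with $|f(t_0)|=1$ and $t_0>0$. As $X$ is not gaussian, \eqref{E} implies $k\to\infty$ and \eqref{Nec}. For every $M$ we must then have $t_0>M/h$ for large $n$. This means that $h\to\infty$. \proofend

\subsection{Proof of Theorem~\ref{Theo:Finite}}

Put $y=t|x_2-x_1|/(2\pi)$. From \eqref{Eq:D} and the inequalities $2\|u\|\le|\sin\pi u|\le\pi\|u\|$, we get
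\begin{equation}
\label{Eq:Dfinite}
c\max(\|y\|,\|y\beta\|)\le D(t)\le C\max(\|y\|,\|y\beta\|).
\end{equation}
Write $y=q+v$ with $q\in\Z$ and $|v|\le1/2$. As in \citet[Lemma~6.1]{Bobkov2018}, the triangle inequality gives $\|q\beta\|\le\|y\beta\|+C|v|$, so that
\begin{equation}
\label{Eq:Dlower}
D(t)^2\ge c\,(v^2+\|q\beta\|^2).
\end{equation}
Consider the lattice
\[
\Gamma_n=\big\{\big(hq,\sqrt k(q\beta-p)\big):\ q\in\Z,\ p\in\Z^{N-2}\big\}\subset\R^{N-1},
\]
whose covolume is $hk^{(N-2)/2}=(k^N/n)^{1/2}$. Taking $q=1$ shows that $R_n\le\sqrt k$, and nonzero vectors with $q=0$ have maximum norm at least $\sqrt k$. So $R_n$ is the smallest maximum norm of a nonzero vector of $\Gamma_n$.

\emph{Necessity.} As $X$ is not gaussian, \eqref{E} implies $k\to\infty$ and \eqref{Nec}. Suppose that $R_n$ is bounded along a subsequence. Let $q$ attain the minimum, and put $t=2\pi q/|x_2-x_1|$. Then $t$ is bounded below and $ht$ is bounded above. By \eqref{Eq:Dfinite}, $kD(t)^2$ is bounded too. So $|f(t)|^k=(1-D(t)^2)^{k/2}$ stays away from $0$, which contradicts \eqref{Nec}.

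\emph{Sufficiency.} If $R_n\to\infty$, then $k\to\infty$. We take $\tau=1/2$ in \eqref{Suf}, use $|f|^{k/2}\le e^{-kD^2/4}$ and \eqref{Eq:Dlower}, and split the integral according to $q$. For $q=0$, the constraint $t\ge a$ keeps $v$ away from $0$, so the contribution is $o(1)$. For $q\ge1$ we have $t\ge cq$ and $\sqrt k\int e^{-ckv^2}dv\le C$. These values of $q$ contribute at most
\[
C\sum_{q\ge1}e^{-c(k\|q\beta\|^2+h^2q^2)}\le C\sum_{z\in\Gamma_n\setminus\{0\}}e^{-c|z|_\infty^2}.
\]
The open cubes of side $R_n$ centred at the points of $\Gamma_n$ are disjoint. Hence at most $(2j+3)^{N-1}$ points satisfy $|z|_\infty\le(j+1)R_n$. The last sum is thus at most $\sum_{j\ge1}(2j+3)^{N-1}e^{-cj^2R_n^2}$, which tends to $0$.

\emph{Consequences.} Minkowski's convex body theorem gives $R_n^{N-1}\le(k^N/n)^{1/2}$, so $k/n^{1/N}\to\infty$ is necessary. For $N=2$ we have $R_n=h$ and there is nothing more to prove. For $N\ge3$, the minimizing $q$ satisfies $q\le\sqrt k/h\le\sqrt n$ and
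\[
R_n^{N-1}\ge qh\big(\sqrt k\|q\beta\|\big)^{N-2}=(k^N/n)^{1/2}\,q\|q\beta\|^{N-2}.
\]
This settles the badly approximable case. Finally, the set of $\beta$ in a unit cube with $\|q\beta\|^{N-2}<u$ has measure at most $2^{N-2}u$. By the Borel--Cantelli lemma, almost every $\beta$ satisfies
\[
q\|q\beta\|^{N-2}\ge c(\beta,\eta)(\log2q)^{-1-\eta}\qquad\text{for all }q\ge1\text{ and }\eta>0,
\]
with $c(\beta,\eta)>0$. If $k\ge n^{1/N}(\log n)^b$ and $1+\eta<bN/2$, then $R_n\to\infty$. Theorem~\ref{Theo:Exponent} now identifies $\alpha^*$ as $1/N$. \proofend

\subsection{Proof of Theorem~\ref{Theo:Remainder}}

Put $t=\lambda/\sqrt k$ and $t_+=t/(1+\eps)$. The characteristic functions of $G_+$ and $G_-$ are
\begin{align*}
g_+(\lambda)&=f(t_+)^k\gamma(ht_+)=f(t_+)^kf(-\eps t_+)^n,\\
g_-(\lambda)&=f(t)^k\tilde\gamma(ht)=f(t)^kf\Big(\frac{-\eps t}{1-\eps}\Big)^{n-k}.
\end{align*}
Let $e_\pm(\lambda)=\exp\{-\lambda^2/(2(1\pm\eps))\}$ be their gaussian counterparts, and set
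\[
K=(g_+-g_-)-(e_+-e_-).
\]

\emph{Low frequencies.} Let $Q(u)=\Lambda(u)+u^2/2$. The third moment gives
\[
Q(u)=\frac\kappa6(iu)^3+o(|u|^3),\qquad uQ'(u)=\frac\kappa2(iu)^3+o(|u|^3)\qquad(u\to0).
\]
For $|t|\le\delta$ we have $g_\pm=e_\pm e^{w_\pm}$, where
\[
w_+=kQ(t_+)+nQ(-\eps t_+),\qquad w_-=kQ(t)+(n-k)Q\Big(\frac{-\eps t}{1-\eps}\Big).
\]
In each expression the second term is $\bigO(\eps^2|\lambda|^3/\sqrt k)$. Writing $Q(t_+)-Q(t)$ as the integral of $Q'$, we obtain
\[
|w_\pm|\le C|\lambda|^3/\sqrt k,\qquad|w_+-w_-|\le C\eps|\lambda|^3/\sqrt k,
\]
and, for fixed $\lambda$,
\[
\sqrt k\,w_\pm\to\frac\kappa6(i\lambda)^3,\qquad\frac{\sqrt k}\eps(w_+-w_-)\to-\frac\kappa2(i\lambda)^3.
\]
After decreasing $\delta$, we may assume that $|w_\pm|\le\lambda^2/12$. We also have $e_\pm\le e^{-\lambda^2/3}$ and $|e_+-e_-|\le C\eps\lambda^2e^{-\lambda^2/3}$, and $(e_+-e_-)/\eps\to\lambda^2e^{-\lambda^2/2}$. Now
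\[
K=(e_+-e_-)(e^{w_+}-1)+e_-(e^{w_+}-e^{w_-}),
\]
and $\sqrt k/\eps=n/\sqrt k$. Therefore
\begin{equation}
\label{Eq:K}
\frac n{\sqrt k}K(\lambda)\to\frac\kappa6(i\lambda)^3(\lambda^2-3)e^{-\lambda^2/2},
\end{equation}
and on $|\lambda|\le\delta\sqrt k$ the left-hand side is dominated by $C(|\lambda|^3+|\lambda|^5)e^{-\lambda^2/4}$.

\emph{High frequencies.} Let $T=Mn/\sqrt k$, where $M=\delta$ if $X$ is lattice, and $M\ge\delta$ is arbitrary but fixed otherwise. The range $\delta\sqrt k\le|\lambda|\le T$ corresponds to $\delta\le|t|\le M/\eps$. For $\delta\le|t|\le\delta/\eps$, Lemma~\ref{Lem:Gamma} gives
\[
|g_+(\lambda)|\le|f(t_+)|^ke^{-h^2t_+^2/4},\qquad|g_-(\lambda)|\le|f(t)|^ke^{-h^2t^2/4}.
\]
Both bounds are at most $e^{-n^c/4}$, by Lemma~\ref{Lem:Decay} with $a=\delta/2$. The range $\delta/\eps<|t|\le M/\eps$ occurs only for non-lattice $X$. There, the arguments $\eps|t_+|$ and $\eps|t|/(1-\eps)$ lie in $[\delta/2,2M]$, on which $\sup|f|<1$. So $g_\pm$ are exponentially small in $n$. Altogether, the integral of $|g_+|+|g_-|+e_++e_-$ over $\delta\sqrt k\le|\lambda|\le T$ is smaller than any power of $1/n$. For large $n$, its integral over $[-T,T]$ is therefore bounded by a constant independent of $M$.

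\emph{Inversion.} Apply \eqref{Eq:Smooth2} to the pairs $(g_+,g_-)$ and $(e_+,e_-)$, subtract, and use \eqref{Eq:K} with dominated convergence. We obtain
\[
\limsup\ \sup_x\Big|\frac n{\sqrt k}\big\{G_+(x)-G_-(x)-\Phi(x\sqrt{1+\eps})+\Phi(x\sqrt{1-\eps})\big\}-\frac\kappa6S(x)\Big|\le\frac CM,
\]
where $C$ does not depend on $M$ and
\[
S(x)=\frac1{2\pi}\int e^{-i\lambda x}\big\{(i\lambda)^4+3(i\lambda)^2\big\}e^{-\lambda^2/2}\,d\lambda=\phi^{(4)}(x)+3\phi''(x)=(x^4-3x^2)\phi(x).
\]
Taking $M=\delta$ and using \eqref{Eq:Gauss} gives the first assertion. Letting $M\to\infty$ gives the second. \proofend

\subsection{Proof of Proposition~\ref{Prop:Test}}

By \eqref{Eq:Rep}, the quantity to bound is $\sup_x|P(V\le x)-P(\tilde V\le x)|$. Apply \eqref{Eq:Smooth2} to $V/s$ and $\tilde V/s$ with $T=\delta\sqrt n$. By Lemma~\ref{Lem:Gamma} and the identity $\eps=h/\sqrt n$, the supremum is at most
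\[
C\Big(\frac1{\sqrt n}+\eps\Big)\int|f(t/h)|^ke^{-t^2/8}\,dt=\frac{C(1+h)h}{\sqrt n}\int|f(u)|^ke^{-h^2u^2/8}\,du.
\]
By Lemma~\ref{Lem:CF}, the last integral is at most
\[
\frac C{\sqrt k}\sum_{j\ge0}e^{-h^2\delta^2j^2/8}\le\frac C{\sqrt k}\Big(1+\frac1h\Big).
\]
The supremum is therefore at most $C(1+h^2)/\sqrt{nk}$. Since $h^2/\sqrt{nk}=(k/n)^{3/2}$, this is the stated bound. \proofend

\begin{thebibliography}{10}

\bibitem[Angst and Poly(2017)]{AP2017}
J.~Angst and G.~Poly.
A weak Cram\'er condition and application to Edgeworth expansions.
\emph{Electronic Journal of Probability}, 22, 2017.

\bibitem[Bobkov(2018)]{Bobkov2018}
S.~G. Bobkov.
Central limit theorem and Diophantine approximations.
\emph{Journal of Theoretical Probability}, 31, 2018. arXiv:1706.09643.

\bibitem[Bobkov and Marsiglietti(2019)]{BM2019}
S.~G. Bobkov and A.~Marsiglietti.
Local limit theorems for smoothed Bernoulli and other convolutions.
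arXiv:1901.02984, 2019.

\bibitem[Breuillard(2005)]{Breuillard2005}
E.~Breuillard.
Distributions diophantiennes et th\'eor\`eme limite local sur $\R^d$.
\emph{Probability Theory and Related Fields}, 132:39--73, 2005.

\bibitem[Decrouez and Hall(2013)]{DH2013}
G.~Decrouez and P.~Hall.
Normal approximation and smoothness for sums of means of lattice-valued random variables.
\emph{Bernoulli}, 19:1268--1293, 2013.

\bibitem[Dolgopyat and Fernando(2023)]{DF2023}
D.~Dolgopyat and K.~Fernando.
An error term in the central limit theorem for sums of discrete random variables.
\emph{International Mathematics Research Notices}, 2023.

\bibitem[Esseen(1945)]{Esseen1945}
C.-G. Esseen.
Fourier analysis of distribution functions.
\emph{Acta Mathematica}, 77:1--125, 1945.

\bibitem[Esseen(1966)]{Esseen1966}
C.-G. Esseen.
On the Kolmogorov--Rogozin inequality for the concentration function.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 5:210--216, 1966.

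\bibitem[Mariadassou and Bar-Hen(2009)]{MB2009}
M.~Mariadassou and A.~Bar-Hen.
Assessing the distribution consistency of sequential data.
arXiv:0906.0989, 2009.

\bibitem[Stone(1965)]{Stone1965}
C.~Stone.
A local limit theorem for nonlattice multi-dimensional distribution functions.
\emph{Annals of Mathematical Statistics}, 36:546--551, 1965.

\end{thebibliography}

\end{document}
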